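# Smooth conditional quantiles from data with measurement errors: a series test for the rates attainable under arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a conditional quantile when the responses carry arbitrary measurement errors whose average absolute value $\eta_n(x)$ over the ball of radius $h_n$ around $x$ tends to zero. For conditional distribution functions that are $p$-smooth in a $d$-dimensional covariate with $p\le1$, Hansmann and Kohler obtained the rate $(\log n/n)^{p/(2p+d)}+\sqrt{\eta_n(x)}$, in probability at almost every $x$ and for every covariate distribution. We determine how far this extends to $p>1$, assuming a positive density at the quantile and, for $p>2$, a Lipschitz-type condition in the response. The rate is achieved by some estimate, for some deterministic bandwidth with $h_n\to0$ and $nh_n^d\to\infty$, if and only if $p(d-1)<d$. The underlying result is a series test. Let $h_n$ be regularly varying with index in $(-1/d,0)$, let $u_n,v_n\ge1$ be nondecreasing and slowly varying, and let $(nh_n^d)^{-1/2}=O(u_n^{p-1}h_n^p)$. Then the rate $u_n^{p-1}h_n^p+\sqrt{v_n\eta_n(x)}$ is attainable if and only if $\sum_n1/(nu_nv_n)<\infty$. The lower bounds apply to all estimates and hold at almost every point of a fixed distribution.

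*AMS classification:* Primary 62G08; secondary 62G20, 62G35.

*Key words and phrases:* Conditional quantiles, individual lower bounds, measurement errors, pointwise rate of convergence, singular design.

## 1. Introduction

Consider a random vector $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$ and conditional distribution function (codf.) $F(y,x)=\mathbf P\{Y\le y\mid X=x\}$. For fixed $\alpha\in(0,1)$ we want to estimate
$$q(x)=\min\{y: F(y,x)\ge\alpha\}.$$
Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$. We observe $(X_1,\bar Y_{1,n}),\dots,(X_n,\bar Y_{n,n})$, where the $\bar Y_{i,n}$ are arbitrary random variables which may change with $n$. Let $S_{x,h}$ be the closed ball with centre $x$ and radius $h$, and let $h_n>0$ be deterministic bandwidths with
$$h_n\to0,\qquad nh_n^d\to\infty. \tag{H1}$$
Write $N_n(x)$ for the number of $i\le n$ with $X_i\in S_{x,h_n}$. With $0/0=0$, the measurement errors are restricted only by
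$$\eta_n(x):=\frac1{N_n(x)}\sum_{i=1}^n|Y_i-\bar Y_{i,n}|\,I_{\{X_i\in S_{x,h_n}\}}\to^{\mathbf P}0\quad\text{for }\mathbf P_X\text{-almost every }x. \tag{A}$$

Hansmann and Kohler (2016, Corollary 2) analysed the empirical quantile of the observed responses in $S_{x,h_n}$. They assumed a positive conditional density at $q(x)$ and local Hölder continuity of $F$ in $x$ with exponent $p\le1$. For $h_n=(\log n/n)^{1/(2p+d)}$ they showed that the error is
$$O_{\mathbf P}\left(\Big(\frac{\log n}{n}\Big)^{\frac p{2p+d}}+\sqrt{\eta_n(x)}\right)\quad\text{for }\mathbf P_X\text{-almost every }x. \tag{1}$$
This needs no condition on the design distribution $\mathbf P_X$ and no knowledge of $\eta_n(x)$. We ask whether any estimate keeps both features when $p>1$.

For error-free regression, pointwise rates under Hölder conditions of order at most one go back to Györfi (1981) and Krzyżak and Pawlak (1987). Higher smoothness was treated by Chaudhuri (1991) for conditional quantiles under a regular design density, by Gaïffas (2005) for regression at a point where a univariate design density degenerates, and by Kohler (2000) for the $L_2$ error under an arbitrary bounded design.

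For unconditional quantiles, Hansmann and Kohler (2017) showed that the square root of the average error cannot be avoided. Errors of small average size are also studied as Wasserstein contamination. See Zhu, Jiao and Steinhardt (2022), and Chao and Dobriban (2023), who find the minimax rate for pointwise density estimation. Zhao and Wan (2023) give minimax bounds for regression with a limited number of corrupted responses. To our knowledge, the combination of measurement errors, arbitrary design and smoothness above one has not been treated.

This combination has a cost which is absent if the design has a density, and also absent if the data are exact. For regularly varying sequences, Theorem 1 gives an estimate with rate
$$\frac1{\sqrt{nh_n^d}}+u_n^{p-1}h_n^p+\sqrt{v_n\eta_n(x)}\qquad\text{whenever}\qquad\sum_n\frac1{nu_nv_n}<\infty .$$
So a logarithmic factor can be charged to the bias, to the measurement errors, or in part to each. Theorem 2 shows that no estimate achieves the sum of the last two terms if the series diverges, and Theorem 3 shows that the first term is needed. It follows that (1), with its original bandwidth, fails for every $p>1$ and every estimate (Corollary 1). If any bandwidth satisfying (H1) is allowed, then (1) extends to all $p$ for $d=1$, and exactly to $p<d/(d-1)$ for $d\ge2$ (Corollary 2). All statements refer to the class $\mathcal D_p$ of Section 2 and to the error measure in (A).

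We use the following notation. For nonnegative random variables, $A_n=O_{\mathbf P}(B_n)$ means $\lim_{c\to\infty}\limsup_n\mathbf P\{A_n>cB_n\}=0$. We write $\mu=\mathbf P_X$. From now on $p>1$, $k$ is the largest integer smaller than $p$, $\Pi$ is the space of polynomials on $\mathbb R^d$ of total degree at most $k$, and $D=\dim\Pi$. A positive sequence $a_n$ is regularly varying with index $\gamma$ if $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^\gamma$ for all $\lambda>0$, and slowly varying if this holds with $\gamma=0$. The convergence is then locally uniform in $\lambda$, and $\log a_n/\log n\to\gamma$ (Bingham, Goldie and Teugels (1987), Chapter 1).

Section 2 contains the results and Section 3 the proofs.

## 2. Main results

Let $\mathcal D_p$ be the class of all distributions of $(X,Y)$ which have a codf. with the following property. For $\mu$-almost every $x$ there are $C=C(x)>0$ and $\kappa=\kappa(x)>0$ such that:

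**(D1)** $F(\cdot,x)$ is differentiable at $q(x)$ with positive derivative.

**(D2)** For every $y$ with $|y-q(x)|\le\kappa$ there is $T_y\in\Pi$ with $|F(y,z)-T_y(z)|\le C\|z-x\|^p$ for all $z\in S_{x,\kappa}$.

**(D3)** $F(q(x)+t,z)-F(q(x)-t,z)\le C\,(t+\|z-x\|^p)$ for all $0<t\le\kappa$ and $z\in S_{x,\kappa}$.

Nothing is assumed about $\mu$. For $p\le1$, condition (D2) would be the Hölder condition used for (1).

**Remark 1.** Condition (D3) holds if the conditional densities are uniformly bounded. For $p\le2$ it follows from (D1) and (D2). Indeed, $T=T_{q(x)+t}-T_{q(x)-t}$ is then affine, with $T(x)\le ct$ and $T(z)\ge-2C\|z-x\|^p$. Hence $T(z)=2T(x)-T(2x-z)\le2ct+2C\|z-x\|^p$.

An estimate $q_n(x)$ is a measurable function of $x$ and the observed data. Given $(h_n)$, we call the rate $\rho_n+\sqrt{v_n\eta_n(x)}$ *attainable* if there are estimates such that
$$|q_n(x)-q(x)|=O_{\mathbf P}\big(\rho_n+\sqrt{v_n\eta_n(x)}\big)\quad\text{for }\mu\text{-almost every }x,$$
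for every distribution in $\mathcal D_p$ and all errors satisfying (A).

### 2.1. An estimate with corrected level

Our estimate is the local empirical quantile, taken at a data-dependent level. Fix $x$ and $n$, set $K_i=I_{\{X_i\in S_{x,h_n}\}}/N_n(x)$, and let
$$\bar F(y)=\sum_{i=1}^nK_iI_{\{\bar Y_{i,n}\le y\}},\qquad \bar q(a)=\min\{y:\bar F(y)\ge a\},$$
with $\bar q(a)=0$ if the minimum does not exist.

Consider all real weights $W_1,\dots,W_n$ such that
$$W_i=0\ \text{ if }X_i\notin S_{x,h_n},\qquad\sum_i|W_i|\le2D,\qquad\sum_iW_iT(X_i)=T(x)\ \text{ for all }T\in\Pi. \tag{2}$$
Choose those which minimize $\max_i|W_i|$, breaking ties by the Euclidean norm, and denote the minimum by $\omega_n(x)$. If (2) has no solution, put $W_i=K_i$ and $\omega_n(x)=\infty$. With $\tilde W_i=W_i-K_i$ define
$$\bar\Delta_w(y)=\sum_{i=1}^n\tilde W_i\cdot\frac1w\int_0^wI_{\{\bar Y_{i,n}\le y+s\}}\,ds\qquad(w>0).$$
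This is a bias correction for $\bar F$, smoothed in the response.

Let $u_n\ge1$, $b_m=2^{-m}\sqrt{h_n}$ and $\alpha_0=\alpha$. For $m\ge0$ let
$$\alpha_{m+1}=\text{the point of }[\alpha_m-b_m,\alpha_m+b_m]\text{ closest to }\ \alpha-\bar\Delta_{u_nb_m}\big(\bar q(\alpha_m)\big). \tag{3}$$
Let $M$ be the first $m\ge0$ with $b_m\le h_n^p$, and set
$$\hat q_n(x)=\bar q(\alpha_M).$$
The shrinking intervals in (3) make the iteration almost stop by itself once the measurement errors dominate, so their size need not be known.

We use the following regularity condition, which implies (H1).

**(H2)** $h_n$ is regularly varying with index in $(-1/d,0)$, and $u_n,v_n\ge1$ are nondecreasing and slowly varying.

**Theorem 1.** *Assume (H2) and*
$$\sum_{n=1}^\infty\frac1{nu_nv_n}<\infty. \tag{4}$$
*Then, for every distribution in $\mathcal D_p$ and all errors satisfying (A),*
$$|\hat q_n(x)-q(x)|=O_{\mathbf P}\left(\frac1{\sqrt{nh_n^d}}+u_n^{p-1}h_n^p+\sqrt{v_n\eta_n(x)}\right)\quad\text{for }\mu\text{-almost every }x.$$
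*If $\mu$ has a Lebesgue density, this holds without (4), in particular for $u_n=v_n=1$.*

The estimate does not depend on $v_n$.

### 2.2. Lower bounds

We call the errors *uniformly small* if $\max_{i\le n}|Y_i-\bar Y_{i,n}|$ is almost surely bounded by a deterministic null sequence. Such errors satisfy (A). The next two results need no regular variation.

**Theorem 2.** *Let $n_1<n_2<\cdots$ be integers, and let $U_j,V_j\ge1$ be nondecreasing with*
$$\sum_j\frac1{U_jV_j}=\infty\qquad\text{and}\qquad\limsup_{j\to\infty}\frac{U_{j+1}h_{n_{j+1}}}{U_jh_{n_j}}<1 .$$
*Then there is a compactly supported $\mu$ with the following property. For all estimates $q_n$ there are a distribution in $\mathcal D_p$ with $\mathbf P_X=\mu$ and uniformly small errors such that, for $\mu$-almost every $x$ and every $c>0$,*
$$\limsup_{j\to\infty}\mathbf P\Big\{|q_{n_j}(x)-q(x)|>c\Big(U_j^{p-1}h_{n_j}^p+\sqrt{V_j\,\eta_{n_j}(x)}\Big)\Big\}\ge\frac12 .$$

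Since $\mu$ is chosen first, knowing the design does not help. In the example the conditional density lies between $1/2$ and $3/2$ on $(0,1)$, the constants in (D2) and (D3) do not depend on $x$, and for each $n$ the observed pairs are independent and identically distributed.

**Theorem 3.** *Assume (H1). Let $\rho_n>0$, and let $\mathcal N\subseteq\mathbb N$ be such that $\sum_{n\in\mathcal N}h_n^d=\infty$ and $\rho_n\sqrt{nh_n^d}\to0$ along $\mathcal N$. Let $X$ be uniform on $[0,1]^d$. For all estimates $q_n$ there are a normal variable $Y$ with variance one, independent of $X$, and uniformly small errors such that, for almost every $x\in[0,1]^d$ and every $c>0$,*
$$\limsup_{n\to\infty}\mathbf P\{\eta_n(x)=0,\ |q_n(x)-q(x)|>c\rho_n\}=1 .$$

### 2.3. Attainable rates

**Corollary 1.** *Assume (H2) and $(nh_n^d)^{-1/2}=O(u_n^{p-1}h_n^p)$. Then the rate*
$$u_n^{p-1}h_n^p+\sqrt{v_n\eta_n(x)}$$
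*is attainable if and only if (4) holds. In particular, for $h_n=(\log n/n)^{1/(2p+d)}$ the rate (1) is not attainable for any $p>1$.*

**Proof.** Theorem 1 gives sufficiency. If (4) fails, then $\sum_j1/(u_{2^j}v_{2^j})=\infty$ by Cauchy's condensation test. Theorem 2 then applies with $n_j=2^j$, $U_j=u_{2^j}$ and $V_j=v_{2^j}$. □

A smaller bandwidth reduces the bias, so (1) might still be attainable with another choice of $h_n$. The next result decides this.

**Corollary 2.** *Let $p>1$ and $\beta\in\mathbb R$. There is a bandwidth sequence satisfying (H1) for which the rate*
$$\Big(\frac{(\log n)^\beta}{n}\Big)^{\frac p{2p+d}}+\sqrt{\eta_n(x)}$$
*is attainable if and only if $\beta>d(p-1)/p$. In particular, (1) is attainable for some such bandwidth if and only if $p(d-1)<d$.*

**Remark 2.** Take $h_n=n^{-1/(2p+d)}$ and $u_n=1$. By Theorem 1, $\hat q_n$ has the rate $n^{-p/(2p+d)}+\sqrt{\eta_n(x)}$ if $\mu$ has a density. It has the same rate for every $\mu$ if there are no measurement errors. In general, however, the rate $n^{-p/(2p+d)}+\sqrt{(\log n)^\nu\eta_n(x)}$ with $\nu\ge0$ is attainable exactly for $\nu>1$. The loss therefore comes from the interaction of the errors with a singular design.

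## 3. Proofs

Two lemmas are needed for Theorem 1. The first says that the bias of a local average is Hölder continuous in the response.

**Lemma 1.** *Let (D2) and (D3) hold at $x$, and write $q=q(x)$. There are $c_1,t_0>0$ such that*
$$|F(y,z)-F(q,z)-F(y,x)+F(q,x)|\le c_1h\,t^{1-1/p}$$
*whenever $0<h^p\le t\le t_0$, $|y-q|\le t$ and $\|z-x\|\le h$.*

**Proof.** Let $t_0=\min\{\kappa,\kappa^p\}$, $H=t^{1/p}\ge h$ and $T=T_y-T_q$. By (D2) and (D3), $|T|\le4Ct$ on $S_{x,H}$. Rescaling to the unit ball and using the equivalence of norms on $\Pi$, we get $|T(z)-T(x)|\le c\,th/H$.

By (D2), $T(x)=F(y,x)-F(q,x)$, while $T(z)$ differs from $F(y,z)-F(q,z)$ by at most $2Ch^p\le2Cht^{1-1/p}$. □

The second lemma controls the weights. Its proof combines bases of maximal volume (the barycentric spanners of Awerbuch and Kleinberg (2008)), a leave-one-out argument, and a packing bound for cubes of the kind used in geometric measure theory (cf. David and Semmes (1993)). For constant polynomials, part (a) corresponds to the bound $\liminf_{h\to0}\mu(S_{x,h})/h^d>0$ for $\mu$-almost every $x$ of Devroye (1981).

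**Lemma 2.** *Assume (H2), and let $\mu$ be arbitrary. For $\mu$-almost every $x$:*

*(a) $\omega_n(x)=O_{\mathbf P}(1/(nh_n^d))$.*

*(b) If (4) holds or $\mu$ has a density, then $N_n(x)\,\omega_n(x)=O_{\mathbf P}(u_nv_n)$.*

**Proof.** Let $\Phi(z)\in\mathbb R^D$ be the vector of monomials of degree at most $k$. We say that a point $x$ of a cube $Q$ is *$m$-covered in $Q$* by a list of points if the list has $m$ disjoint sublists, each consisting of points $z_i\in Q$ and admitting a representation
$$\Phi(x)=\sum_ia_i\Phi(z_i),\qquad\sum_i|a_i|\le2D .$$

*In the first step* we show that, for $X$ independent of $X_1,\dots,X_n$ and $m\ge0$,
$$\mathbf P\{X\in Q,\ X\text{ is not }m\text{-covered in }Q\text{ by }X_1,\dots,X_n\}\le\frac{mD}{n+1}. \tag{5}$$
Take the vectors $\Phi(z)$ of those of the $n+1$ points which lie in $Q$. Among them choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, for $m$ rounds or until no point is left. At most $mD$ points are removed, and every remaining point is $m$-covered by the others. Exchangeability gives (5).

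We now fix the cubes. For large $l$, let $j_l$ be the smallest integer $j$ such that $\sqrt d\,2^{-j}\le h_n$ for all $2^l\le n<2^{l+1}$. By regular variation, $2^{-j_l}$ is comparable to $h_n$ for these $n$, with constants independent of $l$. Since $h_{2^l}$ eventually decreases geometrically, each integer occurs a bounded number of times among the $j_l$.

Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$. Say that $x$ is *$m$-covered at stage $l$* if it is $m$-covered in $Q_{j_l}(x)$ by $X_1,\dots,X_{2^l}$. If this holds with $m\ge1$, the average of the $m$ representations satisfies (2), and so
$$\omega_n(x)\le2D/m\qquad(2^l\le n<2^{l+1}). \tag{6}$$

*In the second step* we prove (a). Fix a dyadic unit cube $Q_0$ and $\varepsilon>0$, and let
$$E=\{x\in Q_0:\mu(Q_j(x))\ge\varepsilon2^{-jd}\text{ for all }j\ge0\}.$$
The set $Q_0\setminus E$ is the disjoint union of the maximal dyadic subcubes violating this inequality. Hence $\mu(Q_0\setminus E)\le\varepsilon$, and it suffices to consider almost every $x\in E$.

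Let $z_1,\dots,z_D\in[0,1]^d$ maximize $|\det(\Phi(z_1),\dots,\Phi(z_D))|$. The maximum is positive. Choose $s\in\mathbb N$ such that moving each coordinate of each $z_i$ by at most $2^{-s}$ preserves at least half of this value. By Cramer's rule and the affine invariance of $\Pi$, every dyadic cube $Q$ of level $j$ then has $D$ distinct subcubes of level $j+s$ with the following property: any choice of one point from each represents every $x\in Q$ with coefficients in $[-2,2]$.

Call a cube of level $j$ which meets $E$ *full* if all its subcubes of level $j+s$ meet $E$, and *porous* otherwise.

If $Q_{j_l}(x)$ is full, each of the $D$ subcubes has mass at least $\varepsilon2^{-(j_l+s)d}$. Since $2^{l-j_ld}\to\infty$, Chebyshev's inequality shows that, with probability tending to one along such $l$, each of them contains at least $\frac\varepsilon2\,2^{l-(j_l+s)d}$ of the first $2^l$ points. Then $x$ is covered at least that many times.

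For the porous cubes, let $O_j$ be the union of the cubes of level $j$ meeting $E$. These sets decrease. A porous cube of level $j$ has at least the fraction $2^{-sd}$ of its volume in $O_j\setminus O_{j+s}$. Therefore
$$\sum_{Q\text{ porous}}\operatorname{vol}(Q)\le2^{sd}\sum_{j\ge0}\operatorname{vol}(O_j\setminus O_{j+s})\le s2^{sd}.$$
With $m_l=\lfloor2^{l-j_ld}\rfloor$, inequality (5) yields
$$\sum_l\int_EI_{\{Q_{j_l}(x)\text{ porous}\}}\,\mathbf P\{x\text{ is not }m_l\text{-covered at stage }l\}\,\mu(dx)\le D\sum_l\ \sum_{\substack{Q\text{ porous}\\ \text{of level }j_l}}\operatorname{vol}(Q)<\infty .$$
So the integrand tends to zero for almost every $x\in E$. In both cases (6) gives (a).

*In the third step* we prove (b). If $\mu$ has a density, then $\mathbf EN_n(x)=O(nh_n^d)$ for almost every $x$ by Lebesgue's differentiation theorem, and (b) follows from (a).

Now assume (4), so that $L_l=u_{2^l}v_{2^l}$ satisfies $\sum_l1/L_l<\infty$. For a cube $Q$ of level $j_l$, let $Q^*$ be the set of points within distance $\max_{2^l\le n<2^{l+1}}h_n$ of $Q$. These sets have bounded overlap, so $\sum_Q\mu(Q^*)\le c$. Put $m_Q=\lfloor2^l\mu(Q^*)/L_l\rfloor$. By (5),
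$$\int\mathbf P\{x\text{ is not }m_{Q_{j_l}(x)}\text{-covered at stage }l\}\,\mu(dx)\le cD/L_l .$$
This is summable, so the integrand tends to zero almost everywhere.

Let $Q=Q_{j_l}(x)$ and $2^l\le n<2^{l+1}$. With probability tending to one, $\omega_n(x)\le4D/(m_Q+1)$. For $m_Q\ge1$ this follows from (6), and for $m_Q=0$ from (a). On the other hand,
$$\mathbf EN_n(x)\le2^{l+1}\mu(Q^*)\le2(m_Q+1)u_nv_n .$$
Markov's inequality completes the proof. □

### 3.1. Proof of Theorem 1

Fix an $x$ at which (A), (D1)–(D3) and the conclusions of Lemma 2 hold. We drop $x$ and $n$ from the notation. Constants may depend on $x$ and on the distribution, but not on $n$ or the data. We work on the event $\{\omega<\infty\}$, whose probability tends to one, and we take $n$ large. Note that $u\sqrt h\to0$ by (H2).

Set
$$G(y)=\sum_iK_iF(y,X_i),\qquad\Delta(y)=\sum_i\tilde W_iF(y,X_i),\qquad\alpha^*=G(q).$$
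The number $\alpha^*$ is the level which the iteration should find. By (D1) we have $F(q,x)=\alpha$. So (D2) and (2) give
$$|\alpha-\alpha^*|\le ch,\qquad|\alpha-\Delta(q)-\alpha^*|=\Big|\alpha-\sum_iW_iF(q,X_i)\Big|\le2DCh^p. \tag{7}$$

*In the first step* we bound the random quantities. For numbers $a_i$ depending only on $X_1,\dots,X_n$,
$$\mathbf E\Big\{\sup_y\Big|\sum_ia_i\big(I_{\{Y_i\le y\}}-F(y,X_i)\big)\Big|\ \Big|\ X_1,\dots,X_n\Big\}\le4\Big(\sum_ia_i^2\Big)^{1/2}.$$
To see this, symmetrize with random signs, order the $Y_i$, and apply Doob's $L_2$ inequality to the partial sums.

Let $Z$ be the sum of the two suprema obtained for $a_i=K_i$ and $a_i=\tilde W_i$. We have $\sum W_i^2\le2D\omega$. Also $\sum K_i^2=1/N\le\omega$, because $\sum W_i=1$. Hence Lemma 2 gives
$$Z=O_{\mathbf P}\big((nh^d)^{-1/2}\big),\qquad\Gamma:=\max\Big\{1,\frac{N\max_i|\tilde W_i|}{uv}\Big\}=O_{\mathbf P}(1).$$
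Put
$$R_0=Z+h^p+\sqrt\eta,\qquad R=Z+u^{p-1}h^p+\sqrt{\Gamma v\eta}\ \ge R_0 .$$
Then $R_0\to^{\mathbf P}0$. It suffices to show that $|\hat q-q|\le cR$ with probability tending to one.

*In the second step* we show that there are $c_2,\tau>0$ such that
$$|\bar q(a)-q|\le c_2\big(|a-\alpha^*|+R_0\big)\quad\text{whenever }|a-\alpha^*|+R_0\le\tau. \tag{8}$$
This step follows Lemma 1 and Theorem 3 of Hansmann and Kohler (2016).

Let $f>0$ be the derivative in (D1). By (D1) and Lemma 1 there are $c,t_1>0$ such that, for $ch^p\le t\le t_1$, both $G(q+t)-\alpha^*$ and $\alpha^*-G(q-t)$ are at least
$$ft/2-c_1t\,(h^p/t)^{1/p}\ge ft/4 .$$
The indices with $|Y_i-\bar Y_{i,n}|>\sqrt\eta$ have total $K$-weight at most $\sqrt\eta$. Consequently
$$\bar F(q+t+\sqrt\eta)\ge\alpha^*+ft/4-Z-\sqrt\eta,\qquad\bar F(q-t-\sqrt\eta)\le\alpha^*-ft/4+Z+\sqrt\eta .$$
Take $t=c'(|a-\alpha^*|+R_0)$ with $c'>\max\{c,4/f\}$, and let $\tau=t_1/c'$. Then
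$$\bar F(q-t-\sqrt\eta)<a<\bar F(q+t+\sqrt\eta),$$
which proves (8).

From now on assume $R_0\le\tau/2$ and $3\sqrt h\le\tau/2$.

*In the third step* we show that there is $c_3>1$ such that
$$|\alpha_m-\alpha^*|\le b_m\ \text{ and }\ b_m\ge c_3R\quad\Longrightarrow\quad|\alpha_{m+1}-\alpha^*|\le b_{m+1}. \tag{9}$$
Write $b=b_m$, $w=ub$ and $y=\bar q(\alpha_m)$. By (8), $|y-q|\le2c_2b$. The smoothed indicator in $\bar\Delta_w$ is a Lipschitz function of the response with constant $1/w$. Hence
$$\Big|\bar\Delta_w(y)-\frac1w\int_0^w\Delta(y+s)\,ds\Big|\le Z+\frac{N\eta\max_i|\tilde W_i|}{w}\le Z+\frac{\Gamma v\eta}{b}\le R+\frac{R^2}b .$$
Next apply Lemma 1 with $t=(2c_2+1)ub$, which lies in $[h^p,t_0]$ for large $n$. Since $\sum\tilde W_i=0$ and $\sum|\tilde W_i|\le2D+1$, we get for $0\le s\le w$
$$|\Delta(y+s)-\Delta(q)|\le c\,h(ub)^{1-1/p}=c\,b\Big(\frac{u^{p-1}h^p}b\Big)^{1/p}\le c\,b\Big(\frac Rb\Big)^{1/p}.$$
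Together with (7), this gives
$$|\alpha-\bar\Delta_w(y)-\alpha^*|\le c\,b\Big(\frac Rb+\Big(\frac Rb\Big)^2+\Big(\frac Rb\Big)^{1/p}\Big)\le\frac b2$$
if $c_3$ is large enough. The interval in (3) contains $\alpha^*$, so projecting onto it does not increase the distance to $\alpha^*$. This proves (9).

*In the fourth step* we conclude. Let $m^*$ be the first $m$ with $b_m<c_3R$. Then $m^*\le M$, because $b_M\le h^p\le R$. By (7), $|\alpha_0-\alpha^*|\le b_0$. Induction with (9) gives $|\alpha_{m^*}-\alpha^*|\le b_{m^*}$. By (3), all later steps together change the level by at most $2b_{m^*}$. Thus
$$|\alpha_M-\alpha^*|\le3b_{m^*}\le3\min\{c_3R,\sqrt h\},$$
and (8) yields $|\hat q-q|\le c_2(3c_3+1)R$. □

### 3.2. Proof of Theorem 2

We may assume $d=1$. For larger $d$, place the design on the first coordinate axis and let the codf. depend on the first coordinate only.

The design will consist of heavy clusters with light satellites. We tilt the codf. about the centre of a cluster. This moves the quantile at a satellite, but hardly changes the distribution on the cluster, which dominates the average $\eta_n(x)$. The measurement errors then undo the tilt.

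Put $t_j=h_{n_j}/2$, and fix $\vartheta\in(0,1/5]$ with $\vartheta^{p-1}\le1/5$. Keeping only the large multiples of a suitable integer as indices $j$, we may assume
$$U_{j+1}t_{j+1}\le\vartheta\,U_jt_j,\qquad\text{and hence}\qquad t_{j+1}\le\vartheta t_j .$$
By monotonicity, the series $\sum1/(U_jV_j)$ still diverges.

Fix infinitely differentiable functions $\psi$ and $g$, supported in $[-1,1]$, such that $|\psi(s)|\le|s|$, $\psi(s)=s$ for $|s|\le1/2$, $0\le g\le1$ and $g(0)=1$. For $r\in\mathbb N$ let $\varepsilon_r=2^{-r}/(4\|g'\|_\infty)\le1$, and choose $\lambda_r\ge4$ with $\varepsilon_r\lambda_r^{p-1}\ge r$.

*In the first step* we construct $\mu$. We choose finite blocks $J_1<J_2<\cdots$ of consecutive integers, with union $J$, such that
$$s_r:=\sum_{j\in J_r}\frac1{U_jV_j}\ge\frac{r\lambda_r}{\varepsilon_r^2}. \tag{10}$$
Since the series diverges, this is possible wherever $J_r$ starts. For $j\in J_r$ define
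$$\pi_j=\frac1{2s_rU_jV_j},\qquad H_j=\lambda_rU_jt_j,\qquad\delta_j=\varepsilon_rH_j^{p-1}t_j .$$
Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbf P\{\xi_r=0\}=1/2$ and $\mathbf P\{\xi_r=t_j\}=\pi_j$ for $j\in J_r$. Let $\mu$ be the law of $X=\sum_r\xi_r$. Write $X^{(r)}=\xi_1+\dots+\xi_{r-1}$, and let $\mathcal C_r$ be its finite set of values.

Because $U_jt_j\to0$, we can successively start the blocks so late that the following hold.

1. Consecutive terms of $(H_j)_{j\in J}$ have ratio at most $\vartheta$. Moreover $H_j\le1$, $\ 2\sum_JH_j^p<\min\{\alpha,1-\alpha\}$ and $\|\psi'\|_\infty\sum_JH_j^{p-1}\le1$.
2. For each $r$, the intervals $I_{r,a}=[a-H_{\min J_r},a+H_{\min J_r}]$, $a\in\mathcal C_r$, are disjoint.
3. For each $r$, the number $\tau_r:=\sum_{i\in J,\,i>\max J_r}H_i$ satisfies $6\tau_r\le\varepsilon_r\pi_jt_jH_j^{2p-1}$ for all $j\in J_r$.

Then $0\le X-X^{(r)}-\xi_r\le\tau_r$, and $\tau_r\le\min\{t_j,\delta_j\}/6$ for $j\in J_r$. In particular, $X\in I_{r,a}$ if and only if $X^{(r)}=a$. For $a\in\mathcal C_r$ and $j\in J_r$ put
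$$A_{a,j}=[a+t_j,\ a+t_j+\tau_r].$$
Then $X\in A_{a,j}$ if and only if $X^{(r)}=a$ and $\xi_r=t_j$.

*In the second step* we define a codf. for every choice of signs $\sigma_{a,j}\in\{-1,1\}$. For $j\in J_r$ and $a\in\mathcal C_r$ let
$$G_{a,j}(y,z)=\sigma_{a,j}\,\varepsilon_rH_j^p\ \psi\Big(\frac{z-a}{H_j}\Big)\,g\Big(\frac{y-y_{a,j}}{H_j^p}\Big).$$
Let $F$ be the uniform distribution function on $[0,1]$ plus the sum of all $G_{a,j}$. Let $F_{<j}$ be defined in the same way, using only the terms with second index smaller than $j$. The numbers $y_{a,j}$ are defined recursively by
$$F_{<j}(y_{a,j},\,a+t_j)=\alpha .$$

We check that this is well defined. For given $r$ and $z$, at most one $a\in\mathcal C_r$ contributes, and
$$\sum_{j\in J_r}\Big|\psi\Big(\frac{z-a}{H_j}\Big)\Big|\le\sum_{j\in J_r:\,H_j\ge|z-a|}\frac{|z-a|}{H_j}\le2 .$$
So block $r$ changes the $y$-derivative by at most $2\varepsilon_r\|g'\|_\infty=2^{-r-1}$. By induction, $y_{a,j}$ exists, is unique, and satisfies $|y_{a,j}-\alpha|\le\sum_JH_i^p$. By property 1, all perturbations vanish for $y$ outside a compact subset of $(0,1)$. Thus $F(\cdot,z)$ and $F_{<j}(\cdot,z)$ are distribution functions on $[0,1]$ with continuous densities between $1/2$ and $3/2$. This gives (D1) and (D3).

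For (D2), fix $y$, $r$ and $a$. Since $k+1\ge2$, the derivative $\partial_z^{k+1}G_{a,j}$ vanishes unless $H_j/2\le|z-a|\le H_j$. These sets are disjoint for different $j$, and $-1<p-k-1\le0$. Hence
$$\Big|\partial_z^{k+1}\sum_{j\in J_r}G_{a,j}(y,z)\Big|\le\varepsilon_r\|\psi^{(k+1)}\|_\infty|z-a|^{p-k-1}.$$
By integration, the $k$-th derivative of this sum is Hölder continuous with exponent $p-k$ and constant $c\,\varepsilon_r$. Summing over $a$ at most doubles the constant, since the supports are disjoint. The derivatives of order at most $k$ are uniformly summable over $r$, and $\sum\varepsilon_r<\infty$. Taylor's theorem now gives (D2), uniformly in $x$ and $y$.

*In the third step* we show that, whatever the signs are,
$$\sigma_{a,j}\,(y_{a,j}-q(x))\ge\delta_j/3\qquad\text{for }x\in A_{a,j}. \tag{11}$$
Let $j\in J_r$, and evaluate $F$ at $(y_{a,j},a+t_j)$. The part $F_{<j}$ equals $\alpha$, and $G_{a,j}$ equals $\sigma_{a,j}\delta_j$. The later terms of block $r$ contribute at most
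$$\varepsilon_rt_j\sum_{i\in J_r,\,i>j}H_i^{p-1}\le\delta_j/4$$
in absolute value. The terms of later blocks vanish, because $a+t_j\in\mathcal C_{r'}$ for all $r'>r$ and $\psi(0)=0$.

By property 1, $F$ is Lipschitz in $z$ with constant one. So replacing $a+t_j$ by $x$ changes $F$ by at most $\tau_r\le\delta_j/4$. Therefore $\sigma_{a,j}(F(y_{a,j},x)-\alpha)\ge\delta_j/2$. Since the density is at most $3/2$, (11) follows.

*In the fourth step* we define the errors and bound $\eta_n$. For $n=n_j$ with $j\in J$, define $\bar Y_{i,n}\in[0,1]$ by
$$F_{<j}(\bar Y_{i,n},X_i)=F(Y_i,X_i).$$
For all other $n$, let $\bar Y_{i,n}=Y_i$. At sample size $n_j$ the observed pairs are independent with design $\mu$ and codf. $F_{<j}$. The errors are at most $2\|F-F_{<j}\|_\infty\le4H_j^p$, so they are uniformly small.

Let $j\in J_r$, $a\in\mathcal C_r$, $x\in A_{a,j}$ and $S=[x-2t_j,x+2t_j]=S_{x,h_{n_j}}$. Then
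$$[a,a+\tau_r]\subseteq S\subseteq[a-t_j,a+4t_j]\subseteq I_{r,a}.$$
Since $t_i\ge5t_j$ for $i<j$, it follows that
$$\{X^{(r)}=a,\ \xi_r=0\}\subseteq\{X\in S\}\subseteq\{X^{(r)}=a,\ \xi_r\le t_j\}.$$
As $\pi_i$ is nonincreasing on $J_r$,
$$\mathbf E\{|X-a|\mid X\in S\}\le2\sum_{i\in J_r,\,i\ge j}\pi_it_i+\tau_r\le4\pi_jt_j+\tau_r .$$
The coupling of $Y_1$ and $\bar Y_{1,n_j}$ is monotone. Hence, for $z\in I_{r,a}$,
$$\mathbf E\{|Y_1-\bar Y_{1,n_j}|\mid X_1=z\}=\int|F(y,z)-F_{<j}(y,z)|\,dy\le4|z-a|H_j^{2p-1}+2\tau_r .$$
Here the first term bounds the contribution of block $r$, and the second that of all later blocks. With property 3 we obtain
$$\mathbf E\eta_{n_j}(x)\le\mathbf E\{|Y_1-\bar Y_{1,n_j}|\mid X_1\in S\}\le16\pi_jt_jH_j^{2p-1}+6\tau_r\le17\pi_jt_jH_j^{2p-1}.$$
By (10) and the choice of $\lambda_r$,
$$\frac{V_j\,\mathbf E\eta_{n_j}(x)}{\delta_j^2}\le\frac{17\lambda_r}{2s_r\varepsilon_r^2}\le\frac9r,\qquad\frac{U_j^{p-1}h_{n_j}^p}{\delta_j}=\frac{2^p}{\varepsilon_r\lambda_r^{p-1}}\le\frac{2^p}r. \tag{12}$$

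*In the fifth step* we choose the signs, in increasing order of $j$. The signs with index smaller than $j$ determine $F_{<j}$. They therefore determine both $y_{a,j}$ and the law of $q_{n_j}(x)$. For $\sigma=\pm1$ consider
$$B_{a,j}^\sigma=\big\{x\in A_{a,j}:\ \mathbf P\{\sigma\,(q_{n_j}(x)-y_{a,j})\ge0\}\ge1/2\big\}.$$
These two sets cover $A_{a,j}$. Choose $\sigma_{a,j}$ such that the corresponding set, denoted by $B_{a,j}$, has at least half of the mass of $A_{a,j}$. By (11),
$$\mathbf P\{|q_{n_j}(x)-q(x)|\ge\delta_j/3\}\ge1/2\qquad\text{for }x\in B_{a,j}. \tag{13}$$

Let $B_r$ be the union of the $B_{a,j}$ over $a\in\mathcal C_r$ and $j\in J_r$. Then $\mathbf P\{X\in B_r\mid\xi_1,\dots,\xi_{r-1}\}\ge1/4$. Fix $r_0$. The conditional probabilities of $\{X\in\bigcup_{r'\ge r_0}B_{r'}\}$ given $\xi_1,\dots,\xi_{r-1}$ are thus at least $1/4$ for $r\ge r_0$. By Lévy's zero-one law they converge almost surely to the indicator of this event, so the event has probability one. Hence $\mu$-almost every $x$ lies in infinitely many $B_r$.

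Fix such an $x$ and $c>0$. Along the corresponding indices $j$, (12) and Markov's inequality show that
$$c\Big(U_j^{p-1}h_{n_j}^p+\sqrt{V_j\eta_{n_j}(x)}\Big)<\delta_j/3$$
with probability tending to one. Together with (13), this proves the theorem. □

### 3.3. Proof of Theorem 3

Hansmann and Kohler (2016, Theorem 2) let a window of corrupted data sweep over the design space. We let a window of exact data do so. We then average over a parameter and use Fatou's lemma, as is usual for individual lower bounds (cf. Antos, Györfi and Kohler (2000)).

Choose points $x_n\in[0,1]^d$ such that
$$\mathcal N(x)=\{n\in\mathcal N:\|x-x_n\|\le h_n\}$$
is infinite for almost every $x\in[0,1]^d$. Independent uniform points have this property almost surely, by the second Borel–Cantelli lemma and Fubini's theorem.

For $\theta\in[0,1]$, let $Y$ be normal with variance one and $\alpha$-quantile $\theta$, independent of $X$. Put $\delta_n=(nh_n^d)^{-1/2}$ and $\theta_n=\delta_n\lfloor\theta/\delta_n\rfloor$. For $n\in\mathcal N$ let
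$$\bar Y_{i,n}=Y_i-(\theta-\theta_n)\,I_{\{X_i\notin S_{x_n,2h_n}\}},$$
and let $\bar Y_{i,n}=Y_i$ otherwise. The errors are at most $\delta_n\to0$, and $\eta_n(x)=0$ for $n\in\mathcal N(x)$.

Let $P_{\theta,n}$ be the law of the observed data. Then $P_{\theta_n,n}$ is the law of an exact sample with parameter $\theta_n$. For $n\in\mathcal N$ with $\delta_n\le1$,
$$\int\Big(\frac{dP_{\theta,n}}{dP_{\theta_n,n}}\Big)^2dP_{\theta_n,n}=\Big(1+\mu(S_{x_n,2h_n})\big(e^{(\theta-\theta_n)^2}-1\big)\Big)^n\le e^{2\cdot4^d}=:c_4 .$$
Let $s_n=\sqrt{\rho_n\delta_n}$. The number $\theta_n$ takes at most $2/\delta_n$ values as $\theta$ varies. So the Cauchy–Schwarz inequality and Fubini's theorem give, for every $x$,
$$\int_0^1P_{\theta,n}\{|q_n(x)-\theta|\le s_n\}^2\,d\theta\le c_4\int_0^1P_{\theta_n,n}\{|q_n(x)-\theta|\le s_n\}\,d\theta\le\frac{4c_4s_n}{\delta_n}.$$
The right-hand side tends to zero along $\mathcal N$. By Fatou's lemma,
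$$\liminf_{n\in\mathcal N(x)}P_{\theta,n}\{|q_n(x)-\theta|\le s_n\}=0$$
for almost every pair $(x,\theta)$. Hence there is a $\theta$ for which this holds for almost every $x$. Since $q(x)=\theta$ and $s_n/\rho_n\to\infty$ along $\mathcal N$, the theorem follows. □

### 3.4. Proof of Corollary 2

Let $\rho_n=((\log n)^\beta/n)^{p/(2p+d)}$ and $h_n^*=(n\rho_n^2)^{-1/d}$. Then
$$h_n^*=n^{-\frac1{2p+d}}(\log n)^{-\frac{2\beta p}{d(2p+d)}},\qquad\rho_n=\big(n(h_n^*)^d\big)^{-1/2}=(\log n)^{\beta p/d}\,(h_n^*)^p. \tag{14}$$

If $\beta>d(p-1)/p$, apply Theorem 1 with $h_n=h_n^*$, $v_n=1$ and $u_n=(\log(n+2))^{\beta p/(d(p-1))}$. The exponent exceeds one, so (4) holds. By (14), the resulting rate is the one claimed.

For the converse it suffices to take $\beta=d(p-1)/p$, so that $\rho_n=(\log n)^{p-1}(h_n^*)^p$. Let $(h_n)$ be any sequence satisfying (H1). Fix an integer $A\ge2(2p+d)$, and let $\mathcal I_j=\{n:\ j^{Aj}\le n<2j^{Aj}\}$. We distinguish three cases.

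*Case 1: $h_n^p\ge\rho_n$ infinitely often.* Choose such indices $n_j$ with $h_{n_{j+1}}\le h_{n_j}/2$, and apply Theorem 2 with $U_j=V_j=1$.

*Case 2: $\max_{n\in\mathcal I_j}h_n/h_n^*\to0$ along a subsequence of $j$.* Let $\mathcal N$ be the union of the corresponding sets $\mathcal I_j$. Since $h_n^d\ge1/n$ eventually, $\sum_{\mathcal N}h_n^d=\infty$. Moreover $\rho_n\sqrt{nh_n^d}=(h_n/h_n^*)^{d/2}\to0$ along $\mathcal N$. So Theorem 3 applies, and its distributions belong to $\mathcal D_p$.

*Case 3: neither of the above.* Then there are $c>0$ and $n_j\in\mathcal I_j$ such that, for all large $j$,
$$c\,h_{n_j}^*\le h_{n_j}\le\rho_{n_j}^{1/p}\le h_{n_j}^*\log n_j .$$
Take $U_j=\log n_j$ and $V_j=1$. Since $U_j\sim Aj\log j$, the series $\sum1/U_j$ diverges. Since $n_{j+1}/n_j\ge j^A/2$, (14) gives
$$\frac{U_{j+1}h_{n_{j+1}}}{U_jh_{n_j}}=O\big(j\log j\cdot j^{-A/(2p+d)}\big)\to0 .$$
Finally, $\rho_{n_j}\le c^{-p}U_j^{p-1}h_{n_j}^p$, so Theorem 2 applies.

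In each case the rate $\rho_n+\sqrt{\eta_n(x)}$ is not attainable. The last assertion of the corollary is the case $\beta=1$. □

## References

[1] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, **83**, pp. 91-100.

[2] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, **74**, pp. 97-114.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press, Cambridge.

[4] Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[5] Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, **19**, pp. 760-777.

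[6] David, G. and Semmes, S. (1993). *Analysis of and on Uniformly Rectifiable Sets.* American Mathematical Society, Providence.

[7] Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, **9**, pp. 1310-1319.

[8] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, **14**. arXiv:math/0410354.

[9] Györfi, L. (1981). The rate of convergence of $k_n$-NN regression estimates and classification rules. *IEEE Transactions on Information Theory*, **27**, pp. 362-364.

[10] Hansmann, M. and Kohler, M. (2016). Estimation of conditional quantiles from data with additional measurement errors. Preprint, Technische Universität Darmstadt, version of June 1, 2016.

[11] Hansmann, M. and Kohler, M. (2017). Estimation of quantiles from data with additional measurement errors. *Statistica Sinica*, **27**, pp. 1661-1673.

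[12] Kohler, M. (2000). Inequalities for uniform deviations of averages from expectations with applications to nonparametric regression. *Journal of Statistical Planning and Inference*, **89**, pp. 1-23.

[13] Krzyżak, A. and Pawlak, M. (1987). The pointwise rate of convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **16**, pp. 159-166.

[14] Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

[15] Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Annals of Statistics*, **50**, pp. 2256-2283.
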